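\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Market Mechanisms with Far-Sighted Agents:\\ The Optimal Welfare Loss Is Linear in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Divisible goods are allocated repeatedly among agents with private concave utilities, private discount factors and arbitrary beliefs about one another. We give a mechanism that respects the capacities and balances the budget in every time slot, lets each agent secure a nonnegative payoff, and converges to the welfare optimum under all rational strategies. Its expected welfare loss, summed without discounting over all time, is $O(H)$, where $H=1/(1-\delta)$ is the horizon of the most patient agent. The mechanism does not know $H$. We also prove that every budget-balanced mechanism with finite message sets and bounded taxes loses $\Omega(H)$ in the worst case, even if it knows $H$.}
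\end{abstract}

\section{Introduction}

\subsection{Motivation and Challenges}
Agents who share capacity-limited goods, and who keep their utilities private, must discover an efficient allocation by exchanging messages. If there is no auctioneer, whatever one agent pays must go to the others. Kakhbod \cite{kakhbod} proposed a budget-balanced and individually rational mechanism for this problem. His main theorem states that the allocations converge to the welfare optimum, and the averaged prices to the Lagrange multipliers, when each agent repeatedly maximizes his current payoff. No rate is given, and along the way the capacities are protected only by a penalty.

Later work strengthened the convergence guarantee. Healy and Mathevet \cite{hm} and Sinha and Anastasopoulos \cite{sa} built contractive mechanisms, in which a large class of adaptive dynamics converges when the curvature of the utilities lies within known bounds. Farhadi, Golestani and Teneketzis \cite{fgt} and, most recently, Garjani, Shokri and Kebriaei \cite{gsk} combine Nash implementation with a convergent learning algorithm. In all of these results the agents are assumed to follow an adjustment rule. An agent who cares about the future need not follow it, since he can distort today's message to lower tomorrow's price.

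Vickrey--Clarke--Groves payments remove this incentive \cite{ps,tfl}, but they do not balance the budget. Efficiency and budget balance are in fact incompatible with dominant strategies \cite{gl,walker}; quantitative versions are given in \cite{ns}. The two can be reconciled in Bayesian equilibrium if the designer knows a prior \cite{agv}. For distributed gradient descent, Chen and Wang \cite{cw} instead bound what an agent can gain by manipulation.

Our approach starts from an idea of Kalai and Ledyard \cite{kl}: a patient designer can learn from agents who discount the future, provided that he is slow to use what he learns. The cost of this delay has been studied for a principal facing one agent. For a seller it is at least linear in the buyer's horizon $H$ \cite{ars}; see also \cite{zuo}. Haghtalab, Lykouris, Nietert and Wei \cite{hlnw} give a general reduction based on delay and combine it with a cutting-plane method. In security games with an unknown discount factor, their regret over $T$ rounds is $\widetilde O(\log T\,(\log T+H))$ in fixed dimension. These bounds concern the principal's own payoff and involve no budget constraint. We ask how much \emph{welfare} a budget-balanced market must lose when its members are far-sighted.

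\subsection{Contribution of the paper}
Let there be $m$ agents and $n$ goods, and let $R$ bound the absolute value of the welfare in one time slot. We prove two results.
\begin{enumerate}
\item \textit{One mechanism, which knows neither the discount factors nor any prior, has the following properties for all continuous concave utilities.}
\begin{itemize}
\item[(P1)] \textit{Each agent can secure a nonnegative payoff in every slot, whatever the others do.}
\item[(P2)] \textit{In every slot, for all messages, the allocation is feasible and the taxes sum to zero.}
\item[(P3)] \textit{Under all rational strategies, the allocations converge to the optimal set and the prices to the set of multipliers. The total expected welfare loss is $O(RHn\log^2m)$.}
\end{itemize}
\item \textit{Already with one good, every mechanism with finite message sets and bounded taxes that satisfies (P2) has worst-case total loss $\Omega\bigl(RH/(m^{3/2}\log m)\bigr)$.}
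\end{enumerate}
Thus, for a market of given size, the optimal loss is $\Theta(RH)$, and ignorance of $H$ costs only a constant factor. The myopic agents of \cite{kakhbod} are the case $H=1$. The lower bound extends the Green--Laffont impossibility to agents who need not have dominant strategies. We do not determine the optimal dependence on $m$ and $n$.

Several tools are borrowed. Slowing down the mechanism is from \cite{kl,ars,hlnw}. We elicit preferences by rare dictatorships, as in \cite{am}, and by a Becker--DeGroot--Marschak lottery \cite{bdm}. Charges are rebated as in \cite{agv}. Prices are found by the center-of-gravity method of Levin and Newman, and allocations are recovered by the certificates of \cite{nor}; see \cite{plw} for cutting planes applied to market prices. The lower bound uses an alternating sum over a cube of types, as in \cite{walker}. The new elements are the tests that make $O(H)$ attainable without knowledge of $H$, and the chains of mixed strategies that replace dominant strategies in the lower bound.

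\subsection{Organization of the paper}
Section \ref{model} states the problem and Section \ref{mech} defines the mechanism. Section \ref{prop} contains the results, and Section \ref{con} concludes. All proofs are in the Appendix.

\section{Model and Objectives}\label{model}

\subsection{General Model}
The agents are $i=1,\dots,m$, with $m\ge2$. Good $l\in\{1,\dots,n\}$ has capacity $c_l>0$ in each time slot. Agent $i$ may request the goods in a known set $\mathcal L_i$, so his bundles form the box
\[
X_i=\{y\in\mathbb R^n:\ 0\le y_l\le c_l\text{ for }l\in\mathcal L_i,\ y_l=0\text{ otherwise}\}.
\]
His utility $U_i:X_i\to\mathbb R$ is continuous and concave, with $U_i(0)=0$. It need not be differentiable, monotone or strictly concave. Put $W(x)=\sum_iU_i(x_i)$ and $F=\{x\in\prod_iX_i:\sum_ix_i\le c\}$. The centralized problem is
\[
\textbf{Max1}:\qquad W^*=\max_{x\in F}W(x).
\]
For a price vector $p\ge0$ define
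\[
V_i(p)=\max_{y\in X_i}\{U_i(y)-p\cdot y\},\qquad D(p)=\sum_iV_i(p)+p\cdot c .
\]
The function $D$ is convex and continuous, and $D\ge W^*$. The Lagrange multipliers of \textbf{Max1} are the vectors $p\ge0$ with $D(p)=W^*$.

\subsection{The decentralized problem and the Objective}
In slot $\tau=1,2,\dots$ agent $i$ consumes $x_i^{(\tau)}$ and pays a tax $t_i^{(\tau)}$. His payoff is
\[
(1-\delta_i)\,\E\sum_{\tau\ge1}\delta_i^{\tau-1}\bigl[U_i(x_i^{(\tau)})-t_i^{(\tau)}\bigr],\qquad 0\le\delta_i<1 .
\]
We write $H=\max_i1/(1-\delta_i)$ and assume the following.
\begin{itemize}
\item[(A1)] The pair $(U_i,\delta_i)$ is fixed over time and is private to agent $i$.
\item[(A2)] There is no auctioneer who can supply or absorb money.
\item[(A3)] Messages are broadcast, and lotteries are drawn in public.
\item[(A4)] A number $R>0$ with $|W|\le R$ on $F$ is known.
\end{itemize}
Assumption (A4) takes the place of the price cap in \cite{kakhbod}. Corollary \ref{cor} removes it.

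After each public history, a \emph{mechanism} specifies a finite message set for each agent. The agents send their messages simultaneously, and the messages determine a finitely supported lottery over allocations and taxes.

\begin{definition}[Rational strategy]
A \emph{conjecture} of an agent at a history is a probability distribution over the profiles of continuation strategies of the others. A message is \emph{rational} at that history if it is the first move of a continuation strategy that is a best reply to some conjecture. A strategy, possibly randomized, is rational if it sends only rational messages.
\end{definition}

When taxes are bounded or grow polynomially in $\tau$, best replies exist, because the pure strategies form a compact set on which payoffs are continuous. Conjectures need not be correct or mutually consistent. The definition therefore covers every perfect Bayesian equilibrium for every prior. With $\delta_i=0$ it covers myopic best replies to arbitrary forecasts.

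The objective is to achieve (P1)--(P3) with the smallest possible value of
\[
\mathrm{Loss}=\sum_{\tau\ge1}\E\bigl[W^*-W(x^{(\tau)})\bigr].
\]

\section{A mechanism for allocating divisible goods}\label{mech}
We measure money in units of $R$, so that $R=1$. Then $|U_i|\le1$ and $0\le V_i\le1$. Let $\Pi=\{p\ge0:p\cdot c\le1\}$, and set
\[
\nu=\frac1{16m^2},\qquad \eps_j=\nu^{2^j}\ \ (j\ge0),\qquad K=\lceil11\,n\ln(1/\nu)\rceil,\qquad Q=8K .
\]
Note that $\eps_{j+1}=\eps_j^2$ and $\eps_j\le\nu\le1/64$.

\subsection{The components of the mechanism}
\noindent\textbf{Offers}: An \emph{offer} is a pair $(x,w)\in F\times\Pi$. An \emph{answer} of agent $i$ is a triple
\[
(b_i,z_i,r_i)\in\{0,1\}\times X_i\times[0,3].
\]
The bit $b_i$ says whether he keeps $x_i$, the bundle $z_i$ is one that he would rather have at the prices $w$, and $r_i$ is the gain that he claims from the exchange. Put $\bar x_i=b_ix_i$ and $\theta_i=r_i/(6m)$. The answers determine three things.
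\begin{itemize}
\item The \emph{lottery} of the offer. For each $i$, with probability $\theta_i$, agent $i$ receives $z_i$ and the others receive nothing. With the remaining probability, which is at least $1/2$, the allocation is $\bar x$.
\item The \emph{charge} of agent $i$,
\begin{equation}\label{charge}
a_i=\tfrac14\,w\cdot\bar x_i+\theta_i\bigl[w\cdot(z_i-\bar x_i)+\tfrac12r_i\bigr].
\end{equation}
\item The \emph{score} of the offer, $\Gamma=\sum_ir_i+w\cdot\bigl(c-\sum_i\bar x_i\bigr)$.
\end{itemize}

\noindent\textbf{Message space}: Time is divided into stages $k=0,1,\dots$, and stage $k$ lasts $d_k=2^{\lfloor k/Q\rfloor}$ slots. Each stage has an \emph{incumbent} offer of weight $1-\lambda$ and a \emph{trial} offer of weight $\lambda$, where $0<\lambda\le\nu$. A tilde marks quantities that belong to the trial offer. In the first slot of the stage each agent answers both offers. Answers are restricted to the grid $z_{i,l}\in2^{-k}c_l\mathbb Z$, $r_i\in2^{-k}\mathbb Z$. No choices are made in the other slots. The \emph{null message} answers $(0,0,0)$ to both offers.

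\noindent\textbf{Outcome function}: In each slot of the stage, one of the two offers is drawn according to the weights, and its lottery gives the allocation. Whatever is drawn, the taxes are
\begin{equation}\label{tax}
t_i=A_i-\frac1{m-1}\sum_{i'\ne i}A_{i'},\qquad A_i=(1-\lambda)a_i+\lambda\tilde a_i .
\end{equation}

\subsection{The dynamic of the mechanism}
Stages are grouped into \emph{cycles}, and each cycle has a \emph{level} $j\ge0$. The first cycle has level $0$ and incumbent $(0,0)$. Unless it is cut short, a cycle of level $j$ consists of a search followed by a probation.

\noindent\textbf{Search} ($2^jK$ stages): Start with $S_1=\Pi$. In step $s$ the trial offer is $(0,p^s)$, where $p^s$ is the centroid of $S_s$, and its weight is $\eps_j$. Let $y_i^s=\tilde z_i$ if $\tilde r_i\ge\eps_j^5$, and let $y_i^s=0$ otherwise. Put
\[
\mathcal E^s=c-\sum_iy_i^s,\qquad S_{s+1}=\{p\in S_s:\ \mathcal E^s\cdot(p-p^s)\le0\}.
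\]
Each $S_s$ is a polytope with nonempty interior. After the last step choose, by a fixed rule, a probability vector $\xi$ that minimizes
\begin{equation}\label{cert}
\max_{p\in\Pi}\ \sum_s\xi_s\,\mathcal E^s\cdot(p^s-p).
\end{equation}
The \emph{challenger} is the offer $(\hat x,\hat w)$ given by
\[
\hat w=\sum_s\xi_sp^s,\qquad \hat y=\sum_s\xi_sy^s,\qquad
\eta=\max\Bigl\{1,\ \max_l\sum_i\frac{\hat y_{i,l}}{c_l}\Bigr\},\qquad \hat x=\hat y/\eta .
\]

\noindent\textbf{Probation} ($j+1$ stages): The trial offer is the challenger, with the successive weights $\eps_j,\eps_{j-1},\dots,\eps_0$.

At the end of every stage, the first of the following rules that applies ends the cycle and starts a new one. If none applies, the cycle continues.
\begin{itemize}
\item \emph{Demotion.} If $j\ge1$ and the incumbent has score $\Gamma>\eps_j$, the new level is the largest $j'<j$ with $\Gamma\le\eps_{j'}$, or $0$ if there is none.
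\item \emph{Rejection.} If this is a probation stage and $\tilde\Gamma>\eps_j^3$, the new level is $j$.
\item \emph{Adoption.} If this is the last probation stage, the challenger becomes the incumbent and the new level is $j+1$.
\end{itemize}
The incumbent changes only by adoption. Every agent can compute the offers and weights from the broadcast messages.

\subsection{Interpretation of the mechanism}
This subsection is informal and is not used in the proofs.

A message binds an agent for a whole stage and affects the offers only afterwards. Near slot $\tau$, the benefit of manipulation is therefore exponentially small in $\tau/H$. However, a finite total loss requires that experiments with bad prices have summable probabilities, so lying in these experiments is also cheap. Their results may be unreliable until $\tau$ is of order $H\log H$. Delay alone would thus suggest a loss of that order.

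Two tests remove the logarithm. First, the score estimates the duality gap of an offer, and the lottery disturbs the allocation only in proportion to the score. A good incumbent can therefore be tested at full weight at almost no cost. Second, a challenger gains weight only after passing the same test at a smaller weight. A challenger built from false answers is thus exposed before it does much harm.

The first term of \eqref{charge} keeps the charge nonnegative when an agent asks to give goods back. It is only a fraction of the value of the bundle at the prices $w$, so refusing a valuable and correctly priced bundle is costly to the agent who refuses it.

\section{Properties of the mechanism}\label{prop}
We first describe what rational answers reveal. We then state individual rationality, budget balance and convergence, and finally the lower bound.

For an offer $(x,w)$ and a bundle $y\in X_i$, let $g_i(y)=V_i(w)-U_i(y)+w\cdot y$. This function is convex, takes values in $[0,3]$, and has minimum $0$. Agent $i$'s expected utility from the lottery of the offer, net of his charge, is
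\begin{equation}\label{psi}
\Psi_i^\rho(b_i,z_i,r_i)=\rho\,U_i(\bar x_i)-\tfrac14w\cdot\bar x_i+\frac{r_i}{6m}\Bigl[g_i(\bar x_i)-g_i(z_i)-\frac{r_i}2\Bigr],
\end{equation}
where $\rho=1-\sum_{i'\ne i}\theta_{i'}\in[\frac12,1]$. An answer has \emph{error at most $\alpha$} if, for some $\rho\in[\frac12,1]$, it is within $\alpha$ of maximizing $\Psi_i^\rho$ over all answers, on or off the grid. The \emph{gap} of the offer is
\[
G=D(w)-\sum_i\max\{U_i(x_i),0\}\ \ge\ D(w)-W^*\ \ge\ 0 .
\]

\begin{lemma}\label{offer}
(a) In a rational message of stage $k$, the answer to an offer of weight $\omega$ has error at most $\alpha_k/\omega$, where
\[
\alpha_k=\frac2{e^{d_k/H}-1}+2^{-k}.
\]
(b) Suppose that all answers to an offer have error at most $\alpha$. Then
\begin{gather}
r_i\,g_i(z_i)\le6m\alpha,\qquad |r_i-g_i(\bar x_i)|\le\sqrt{12m\alpha},\label{acc}\\
G-\sqrt\alpha/\nu\ \le\ \Gamma\ \le\ 3G+\sqrt\alpha/\nu.\label{score}
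\end{gather}
Moreover, the expected welfare loss of the lottery is at most $6G+\sqrt\alpha/\nu$, and each agent's expected utility net of his charge is at least $-(6G+\sqrt\alpha/\nu)$.
\end{lemma}

The next theorem gives (P1).

\begin{theorem}\label{ir}
An agent who sends the null message has a nonnegative payoff in every slot of the stage, for all messages of the others and all draws. Hence, at the start of every stage, a best reply to any conjecture has a nonnegative continuation payoff.
\end{theorem}

Property (P2) likewise holds for arbitrary behavior.

\begin{theorem}\label{bb}
In every slot, for all messages and all draws, $x^{(\tau)}\in F$, $\sum_it_i^{(\tau)}=0$ and $|t_i^{(\tau)}|\le R$.
\end{theorem}

Our main theorem gives (P3). Let $w^{(\tau)}$ denote the incumbent price vector in slot $\tau$.

\begin{theorem}\label{main}
Let $\kappa=104\,Q\ln(1/\nu)$, so that $\kappa=O(n\log^2m)$. For all utilities satisfying (A4), all discount factors and all rational strategies,
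\[
\mathrm{Loss}\le4\kappa RH .
\]
More precisely, for every $\tau>\kappa H$ and every agent $i$,
\begin{align*}
\E\bigl[W^*-W(x^{(\tau)})\bigr]&\le3R(\kappa H/\tau)^3,\\
D(w^{(\tau)})-W^*&\le R(\kappa H/\tau)^3,\\
\E\bigl[U_i(x_i^{(\tau)})-t_i^{(\tau)}\bigr]&\ge-3R(\kappa H/\tau)^3 .
\end{align*}
Almost surely, the distance from $x^{(\tau)}$ to the solution set of \textbf{Max1} tends to zero, and so does the distance from $w^{(\tau)}$ to the set of Lagrange multipliers.
\end{theorem}

In particular, $x^{(\tau)}$ converges to the solution whenever it is unique. Convergence does not depend on knowing $R$.

\begin{corollary}\label{cor}
Drop (A4), and let a cycle that starts in stage $k$ use $k+1$ in place of $R$. Then (P1), (P2) and the almost sure convergence in Theorem \ref{main} still hold. The expected loss in slot $\tau$ is $O(\tau^{-3}\log\tau)$, with a constant that depends on the market and the agents' types but not on their rational strategies.
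\end{corollary}

Finally, the dependence on $H$ in Theorem \ref{main} cannot be improved.

\begin{theorem}\label{lower}
Suppose that some good may be requested by all agents. Fix $R>0$ and $\delta\in[0,1)$, and let $H=1/(1-\delta)$. Consider any mechanism, possibly depending on $R$ and $\delta$, that satisfies (P2) and has uniformly bounded taxes. Then there are utilities satisfying (A4), and pure strategies that are rational for the common discount factor $\delta$, such that
\[
\mathrm{Loss}\ \ge\ \sum_{\tau\ge1}\delta^{\tau-1}\,\E\bigl[W^*-W(x^{(\tau)})\bigr]\ \ge\ \frac{RH}{15\,m^{3/2}\ln(2m)} .
\]
\end{theorem}

\begin{remark}
Theorem \ref{lower} does not assume individual rationality, and its constant does not depend on the bound on the taxes. Its proof uses only one property of rational strategies: those of each type include a best reply to every finitely supported conjecture. It therefore holds for every refinement with this property. The bound is a worst case over beliefs, so it does not conflict with the Bayesian results of \cite{agv}.
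\end{remark}

\section{Conclusion}\label{con}
For a budget-balanced market of given size with far-sighted agents, the optimal worst-case welfare loss is of order $H$. One mechanism attains this order for all $H$ at once, while remaining feasible in every slot and allowing every agent to stay out. The upper and lower bounds differ by a factor polynomial in $m$ and $n$, and closing that gap is open. We have not optimized the constants or the cost of computing centroids, and we do not treat coalitions that make side payments.

\appendix

In the proofs of Lemma \ref{offer} and Theorems \ref{ir}--\ref{main} we take $R=1$. Since $\theta_i\le1/(2m)\le1/4$ and $0\le w\cdot y\le1$ for $y\in X_i$, the charge \eqref{charge} satisfies
\begin{equation}\label{range}
0\le a_i\le\tfrac14+\tfrac14\bigl(1+\tfrac32\bigr)\le1 .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{offer}}]
(a) Fix a conjecture and a best reply that begins with the given message. Write $d=d_k$ and $\delta=\delta_i$. The expression \eqref{psi} is affine in $\rho$, and the rebate in \eqref{tax} does not depend on agent $i$'s current message. So his expected payoff in each slot of the stage is
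\begin{equation}\label{slot}
(1-\lambda)\Psi_i^{\rho}+\lambda\tilde\Psi_i^{\tilde\rho}+\text{constant},
\end{equation}
where $\rho,\tilde\rho\in[\frac12,1]$ and the constant are determined by the conjecture.

The stage has weight $1-\delta^d$ in his continuation payoff, and the later slots have weight $\delta^d$. By \eqref{range}, no slot pays him more than $2$. He could send any other message now and the null message in all later stages, which pays at least $0$ in every later slot. Hence his message maximizes \eqref{slot} over the grid up to
\[
\frac{2\delta^d}{1-\delta^d}\le\frac2{e^{d/H}-1},
\]
where we used $\delta\le1-1/H\le e^{-1/H}$. He can change one answer without changing the other. So the answer to an offer of weight $\omega$ is optimal on the grid up to this amount divided by $\omega$.

It remains to show that the grid costs at most $h=2^{-k}$. Completing the square in \eqref{psi} gives
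\begin{equation}\label{square}
\Psi_i^\rho(b,z,r)=\Phi(b)-\frac1{6m}\Bigl[r\,g_i(z)+\tfrac12\bigl(r-g_i(bx_i)\bigr)^2\Bigr],
\end{equation}
where
\[
\Phi(b)=\rho\,U_i(bx_i)-\tfrac14\,b\,w\cdot x_i+\frac{g_i(bx_i)^2}{12m}.
\]
Thus $\max\Psi_i^\rho=\max\{\Phi(0),\Phi(1)\}$. Take the better $b$, and take $z^*$ with $g_i(z^*)=0$. The box $(1-h)z^*+hX_i\subseteq X_i$ has sides $hc_l$, $l\in\mathcal L_i$, so it contains a grid point $z$. By convexity $g_i(z)\le3h$. Take a grid value $r$ within $h$ of $g_i(bx_i)$. This answer falls short of the maximum by at most $(9h+h^2/2)/(6m)\le h$.

(b) By \eqref{square}, an answer with error at most $\alpha$ satisfies \eqref{acc} and $\Phi(b_i)\ge\Phi(1-b_i)-\alpha$. Write $u=U_i(x_i)$, $P=w\cdot x_i$, $V=V_i(w)$ and $g=g_i(x_i)=V-u+P$. Then
\[
\Phi(1)-\Phi(0)=\rho u-\frac P4+\frac{g^2-V^2}{12m}.
\]
The quantity $\ell_i=\max\{u,0\}-b_iu$ lies in $[0,1]$. It vanishes except in two cases.
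\begin{itemize}
\item Suppose $b_i=0$ and $u>0$. We have $P\le g+u$ and $V^2\le V\le g+u$. So $\alpha\ge u/2-(g+u)/3$, that is, $\ell_i=u\le2g+6\alpha$.
\item Suppose $b_i=1$ and $u<0$. We have $g-V=P+|u|$ and $g+V\le4$. So $-\alpha\le-|u|/2-P/4+(P+|u|)/6\le-|u|/3$, that is, $\ell_i=|u|\le3\alpha$.
\end{itemize}
For every $x'\in F$,
\begin{equation}\label{dual}
D(w)-W(x')=\sum_ig_i(x_i')+w\cdot\Bigl(c-\sum_ix_i'\Bigr),
\end{equation}
and all terms on the right are nonnegative. Let $x'$ retain exactly the bundles with $U_i(x_i)>0$. Then \eqref{dual} gives $\sum_{i:U_i(x_i)>0}g_i(x_i)\le G$. Put $\bar G=D(w)-W(\bar x)=G+\sum_i\ell_i$. Since $\min\{1,6\alpha\}\le\sqrt{6\alpha}$, we obtain
\[
G\le\bar G\le3G+m\sqrt{6\alpha}.
\]
By \eqref{acc} and \eqref{dual} with $x'=\bar x$, we also have $|\Gamma-\bar G|\le m\sqrt{12m\alpha}$. As $m\sqrt6+m\sqrt{12m}\le4m^2$, this proves \eqref{score}, and also
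\[
\bar G+\Gamma\le6G+8m^2\sqrt\alpha\le6G+\sqrt\alpha/\nu .
\]

The allocation $\bar x$ loses at most $\bar G$, and any other feasible allocation loses at most $2$. So the lottery loses at most $\bar G+2\sum_i\theta_i\le\bar G+\Gamma$ in expectation. Finally, $U_i(\bar x_i)\ge w\cdot\bar x_i-g_i(\bar x_i)$. Hence, for every $\rho\in[\frac12,1]$, the expression \eqref{psi} is at least $-g_i(\bar x_i)-\frac92\theta_i\ge-\bar G-\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ir}}]
With the null message, agent $i$ receives the zero bundle and $A_i=0$. By \eqref{tax} and \eqref{range}, $t_i\le0$. A best reply is at least as good as sending the null message forever.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bb}}]
Every offer that is used lies in $F\times\Pi$. For the challenger this follows from the definition of $\eta$. Each realized allocation either deletes some bundles from an offer or gives a single agent a bundle in $X_i$, so it lies in $F$. Summing \eqref{tax} over $i$ gives zero, and \eqref{range} gives $|t_i|\le1$.
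\end{proof}

To prove Theorem \ref{main} we need two more lemmas. The first says that an accurate search produces a good challenger.

\begin{lemma}\label{search}
If all answers to the trial offers of a completed search of level $j$ have error at most $\eps_j^{11}$, then the challenger has gap at most $\eps_j^4$.
\end{lemma}

\begin{proof}
Put $\zeta=\eps_j^5$. The errors are at most $\zeta^2/(12m)$. For the offer $(0,p^s)$ we have $g_i(\bar x_i)=V_i(p^s)$. So \eqref{acc} gives $\tilde r_ig_i(\tilde z_i)\le\zeta^2/2$ and $|\tilde r_i-V_i(p^s)|\le\zeta$. If $\tilde r_i\ge\zeta$, then $g_i(y_i^s)\le\zeta/2$. Otherwise $g_i(y_i^s)=V_i(p^s)\le2\zeta$. Summing over $i$,
\begin{equation}\label{step}
W(y^s)\ge D(p^s)-\mathcal E^s\cdot p^s-2m\zeta .
\end{equation}

We claim that for each $p\in\Pi$ there is a step $s$ with $\mathcal E^s\cdot(p^s-p)\le m\zeta$. This is clear if some $\mathcal E^s$ is zero. Otherwise we use Gr\"unbaum's theorem \cite{grun}: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Since $11\ln\frac e{e-1}>5$, we have $(1-1/e)^{2^jK}<\zeta^n$. The final polytope therefore has smaller volume than $(1-\zeta)p+\zeta\Pi\subseteq\Pi$. So some point $p''=(1-\zeta)p+\zeta p'$, with $p'\in\Pi$, is cut off at some step $s$. This means $\mathcal E^s\cdot(p''-p^s)>0$, and hence
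\[
\mathcal E^s\cdot(p^s-p)<\mathcal E^s\cdot(p''-p)=\zeta\,\mathcal E^s\cdot(p'-p)\le m\zeta .
\]
The last inequality holds because the linear form $\mathcal E^s$ takes values in $[1-m,1]$ on $\Pi$. The claim follows.

By the claim and the minimax theorem, the minimum of \eqref{cert} is at most $m\zeta$. There is a $p\in\Pi$ with $p\cdot(c-\sum_i\hat y_i)=1-\eta$. Indeed, take $p=0$ if $\eta=1$. Otherwise put the price $1/c_l$ on a good $l$ that attains the maximum defining $\eta$, and the price zero on the rest. Using this $p$ in \eqref{cert} gives $\sum_s\xi_s\mathcal E^s\cdot p^s\le m\zeta+1-\eta$. Now average \eqref{step} with the weights $\xi_s$. Since $W$ is concave and $D$ is convex,
\[
W(\hat y)\ge D(\hat w)-3m\zeta+\eta-1 .
\]
On the other hand, concavity, $W(0)=0$ and $W(\hat x)\le1$ give $W(\hat y)\le\eta W(\hat x)\le W(\hat x)+\eta-1$. So the gap is at most $D(\hat w)-W(\hat x)\le3m\zeta\le\eps_j^4$.
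\end{proof}

The second lemma says that the mechanism recovers from any earlier manipulation. Let $\hat d$ be the least power of two with $\hat d\ge13H\ln(1/\nu)$, and put
\[
N_j=Q\log_2\hat d+2^jQ\qquad(j\ge0).
\]
For $k\ge N_j$ we have $d_k\ge\hat d\,2^{2^j}\ge2^{j+1}\hat d$, so $e^{-d_k/H}\le\eps_j^{26}$. Also $2^{-k}\le2^{-2^jQ}\le\eps_j^{26}$. Hence
\begin{equation}\label{noise}
\alpha_k\le5\eps_j^{26}\le\eps_j^{24}\qquad(k\ge N_j).
\end{equation}
By Lemma \ref{offer}, in a stage $k\ge N_j$, every offer of weight at least $\eps_j^2$ is answered with errors at most $\eps_j^{22}$, and it satisfies
\begin{equation}\label{test}
G-\eps_j^{10}\le\Gamma\le3G+\eps_j^{10}.
\end{equation}
Call a stage \emph{$j$-safe} if its level is at least $j+1$ and its incumbent has gap at most $2\eps_j^3$.

\begin{lemma}\label{safe}
Under rational strategies, for every $j\ge0$, all stages $k\ge N_{j+1}$ are $j$-safe.
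\end{lemma}

\begin{proof}
We use induction on $j$. All stages $k\ge N_j$ have level at least $j$: this is trivial for $j=0$, and otherwise it follows from the induction hypothesis. Write $\eps=\eps_j$, and say ``safe'' for ``$j$-safe''. The following four facts hold from stage $N_j$ on.

(i) \emph{The stage after an adoption is safe.} The challenger had score at most $\eps^3$ at weight $\nu$, so its gap is at most $\eps^3+\eps^{10}$ by \eqref{test}. The new level is at least $j+1$.

(ii) \emph{The stage after a safe stage is safe.} By \eqref{test}, the incumbent's score is at most $6\eps^3+\eps^{10}\le\eps_{j+1}$. So the level cannot fall below $j+1$. If the incumbent changes, (i) applies.

(iii) \emph{A cycle of level $j'\in\{j,j+1\}$ that starts at or after $N_j$ does not end in rejection.} All its weights are at least $\eps^2$, so all errors are at most $\eps^{22}\le\eps_{j'}^{11}$. By Lemma \ref{search} and \eqref{test}, each score of its challenger is at most $3\eps_{j'}^4+\eps^{10}\le\eps_{j'}^3$.

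(iv) \emph{An unsafe stage of level at least $j+2$ ends in demotion to a level at most $j+1$.} Its incumbent has gap greater than $2\eps^3$, and hence score greater than $\eps^3>\eps_{j+2}$.

By (ii), it suffices to find one safe stage among $N_j,\dots,N_{j+1}$. Suppose there is none. By (i), none of the stages $N_j,\dots,N_{j+1}-1$ ends in adoption. A cycle of level at most $j+1$ has at most $B=2^{j+1}K+j+2$ stages, and $3B\le2^jQ=N_{j+1}-N_j$.

The cycle in progress at stage $N_j$ ends within $B$ stages; if its level exceeds $j+1$, it ends at once by (iv). The second cycle has level $j$ or $j+1$. By (iii) it must end in demotion, so it has level $j+1$ and the third cycle has level $j$. The third cycle ends before stage $N_{j+1}$. It cannot end in adoption, nor in rejection by (iii), nor in demotion because the level stays at least $j$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
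Consider a stage $k\ge N_{j+1}$, and put $\eps=\eps_j$. We bound the expected loss in one of its slots, given the messages. By Lemma \ref{safe}, the incumbent has gap at most $2\eps^3$. So $D(w)-W^*\le\eps^2$. By Lemma \ref{offer}(b), the incumbent's lottery loses at most $12\eps^3+\eps^{10}\le\eps^2$.

If the trial offer has weight $\lambda\le\eps^2$, it contributes at most $2\eps^2$. Suppose that $\lambda>\eps^2$. The level is at least $j+1$, so stage $k$ is a probation stage other than the first. In stage $k-1\ge N_j$ the same offer had weight $\lambda^2$ and score at most $\eps_{j+1}^3=\eps^6$. By \eqref{noise} and Lemma \ref{offer}, its gap is at most
\[
\eps^6+\frac{\eps^{12}}{\lambda\nu}\le\eps^6+\eps^9 .
\]
So in stage $k$ its lottery loses at most $6(\eps^6+\eps^9)+\eps^{10}\le\eps^2$.

In both cases the expected loss in the slot is at most $3\eps_j^2$. The same computation shows that each agent's expected payoff in the slot is at least $-3\eps_j^2$. Here we use the last assertion of Lemma \ref{offer}(b), together with the facts that utility net of a charge is at least $-2$ and that rebates are nonnegative.

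We now convert stages into slots. The stages before $N_j$ contain fewer than $Q\,2^{N_j/Q}=Q\hat d\,2^{2^j}$ slots. Since $\hat d<26H\ln(1/\nu)$, we have $4Q\hat d\le\kappa H$. So a slot $\tau>\kappa H$ lies in a stage $k\ge N_1$. Choose $j\ge0$ with $N_{j+1}\le k<N_{j+2}$. Then $\tau\le\kappa H\,16^{2^j}$. As $\nu^2\le16^{-3}$,
\[
\eps_j^2\le\bigl(16^{2^j}\bigr)^{-3}\le(\kappa H/\tau)^3 .
\]
This proves the three bounds for slot $\tau$. No slot loses more than $2$, so
\[
\mathrm{Loss}\le\int_0^\infty\min\bigl\{2,\,3(\kappa H/\tau)^3\bigr\}\,d\tau\le4\kappa H .
\]

The losses are nonnegative and their sum has finite expectation, so $W(x^{(\tau)})\to W^*$ almost surely. We have also shown that $D(w^{(\tau)})\to W^*$. The sets $F$ and $\Pi$ are compact, and $W$ and $D$ are continuous. The two convergence statements follow.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The unit of money now grows from cycle to cycle, and the incumbent is kept fixed in absolute terms. The proofs of (P1) and (P2) did not use (A4).

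A cycle that starts in stage $k$ has level at most $k$, and so its length is bounded in terms of $k$. Hence, from some deterministic stage on, the unit is at least $\max_F|W|$. From then on, a slot of stage $k'$ pays an agent at most $2(k'+1)$ in absolute terms. Every stage has at least one slot, so his normalized continuation payoff after such a stage $k$ is at most $2(k+1+H)$. The unit is at least $1$. Lemma \ref{offer}(a) therefore holds with $2(k+1+H)$ in place of the numerator $2$. Since $d_k$ grows exponentially, for large $k$ this bound is at most the original $\alpha_k$ with $2H$ in place of $H$. So \eqref{noise} holds if $\hat d$ is a sufficiently large power of two.

The unit is constant within a cycle. When it increases, the incumbent's price stays in $\Pi$, and its gap, measured in the new unit, does not increase. The proofs of Lemma \ref{safe} and Theorem \ref{main} thus apply, with $4Q\hat d$ in place of $\kappa H$. They give bounds $O(\tau^{-3})$ in the current unit, and this unit is at most $k+1=O(\log\tau)$. Finally, the prices remain bounded because $w\cdot c\le D(w)$.
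\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Let $C=\lfloor m/2\rfloor$. Choose units so that the common good $l$ has capacity $C$ and $R=C$. For $v\in[0,1]^m$ let $U_i(x_i)=v_i\min\{x_{i,l},1\}$. Then (A4) holds, and $W^*(v)$ is the sum of the $C$ largest values. For a strategy profile $\sigma$ put
\[
q_i(\sigma)=(1-\delta)\,\E\sum_\tau\delta^{\tau-1}\min\{x_{i,l}^{(\tau)},1\},\qquad
T_i(\sigma)=(1-\delta)\,\E\sum_\tau\delta^{\tau-1}t_i^{(\tau)} .
\]
Agent $i$'s payoff is $v_iq_i-T_i$. We have $q_i\in[0,1]$, $\sum_iq_i\le C$ and $\sum_iT_i=0$.

Let $\Sigma_i(v_i)$ be the set of rational pure strategies of type $v_i$. It contains a best reply to every finitely supported conjecture. Indeed, any best reply sends rational messages at all histories that have positive probability and positive discount weight, and its other messages can be replaced by rational ones.

Put $\ell=1/(30\sqrt m\ln(2m))$. Suppose, for a contradiction, that
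\begin{equation}\label{small}
W^*(v)-\sum_iv_iq_i(\sigma)\le\ell\qquad\text{for all $v\in[0,1]^m$ and }\sigma\in\prod_i\Sigma_i(v_i).
\end{equation}
A violation of \eqref{small} proves the theorem, because in the original units it gives a discounted loss greater than $H\ell R/C\ge2H\ell R/m$. Let
\[
\beta=\int_0^1\min\{1,\ell/u\}\,du=\ell\ln(e/\ell).
\]

\emph{Step 1: payoffs are close to Groves payoffs.} Let $\Omega_i$ be the set of pairs $\omega=(v_{-i},\sigma_{-i})$ with $v_j\in\{0,1\}$ and $\sigma_j\in\Sigma_j(v_j)$ for all $j\ne i$. Let $q_i^*(\omega)=1$ if fewer than $C$ of these values equal $1$, and let $q_i^*(\omega)=0$ otherwise. Suppose that agent $i$ has a value $u\in(0,1)$ and uses a strategy in $\Sigma_i(u)$. The left side of \eqref{small} is at least $u(1-q_i)$ if $q_i^*=1$, and at least $(1-u)q_i$ if $q_i^*=0$. Hence
\begin{equation}\label{near}
-\min\{1,\ell/u\}\le q_i-q_i^*\le\min\{1,\ell/(1-u)\}.
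\end{equation}
Fix a finitely supported distribution $\mu$ on $\Omega_i$, and let $\pi(u)$ be the best payoff of type $u$ against $\mu$. The function $\pi$ is convex and Lipschitz. Wherever it is differentiable, $\pi'(u)$ equals $\E_\mu q_i$ under any best reply of type $u$, and we may choose this reply in $\Sigma_i(u)$. Integrating \eqref{near} gives $|\pi(1)-\pi(0)-\E_\mu q_i^*|\le\beta$. For $u\in\{0,1\}$ define
\[
\varphi_i(u,\sigma_i,\omega)=u\,\bigl(q_i(\sigma)-q_i^*(\omega)\bigr)-T_i(\sigma).
\]
We have shown that, for every such $\mu$,
\begin{equation}\label{equal}
\Bigl|\max_{\sigma_i\in\Sigma_i(1)}\E_\mu\varphi_i(1,\sigma_i,\omega)-\max_{\sigma_i\in\Sigma_i(0)}\E_\mu\varphi_i(0,\sigma_i,\omega)\Bigr|\le\beta .
\end{equation}

\emph{Step 2: switching types.} Extend $\varphi_i$ linearly to finitely supported mixtures of strategies, and fix $\gamma>0$. We claim that for each $u\in\{0,1\}$ and each such mixture $\psi$ on $\Sigma_i(u)$, there is such a mixture $\psi'$ on $\Sigma_i(1-u)$ with
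\begin{equation}\label{switch}
\varphi_i(1-u,\psi',\omega)\ge\varphi_i(u,\psi,\omega)-\beta-\gamma\qquad\text{for all }\omega\in\Omega_i .
\end{equation}
Consider the zero-sum game in which the maximizer picks $\sigma_i'\in\Sigma_i(1-u)$, the minimizer picks $\omega\in\Omega_i$, and the payoff is $\varphi_i(1-u,\sigma_i',\omega)-\varphi_i(u,\psi,\omega)$. By \eqref{equal}, the maximizer can obtain at least $-\beta$ against each finitely supported $\mu$.

On each side, group together the choices that have the same values and the same behavior in the first $T$ slots. There are finitely many groups. Taxes are bounded, so for large $T$, moving within a group changes the payoff by at most $\gamma/2$. Choose one representative from each group. By the minimax theorem, in the resulting finite game the maximizer has a mixture that guarantees $-\beta-\gamma/2$. This mixture satisfies \eqref{switch}.

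\emph{Step 3: an alternating sum.} Fix an integer $N\ge1$. For each agent $i$, start from any $\psi_i^0\in\Sigma_i(0)$ and apply Step 2 repeatedly. This gives mixtures $\psi_i^0,\dots,\psi_i^{2N-1}$ whose types alternate between $0$ and $1$. For $s\in\{0,\dots,2N-1\}^m$, let agent $i$ have the value $v_i=s_i\bmod2$ and play $\psi_i^{s_i}$, independently of the others. Let $f_i(s)$ be the resulting expectation of $\varphi_i$. Then $|f_i|\le M$ for a constant $M$ that does not depend on $N$. By \eqref{switch}, every increment of $f_i$ in the coordinate $s_i$ is at least $-\beta-\gamma$.

Write $|v|=\sum_iv_i$. We have $W^*(v)=\min\{|v|,C\}$ and $\sum_iv_iq_i^*=|v|\,\mathbf 1\{|v|\le C\}$. Budget balance and \eqref{small} therefore give
\begin{equation}\label{sum}
\sum_if_i(s)=C\,\mathbf 1\{|v|>C\}-L(s),\qquad 0\le L(s)\le\ell .
\end{equation}
For a function $f$ of $s$, let $\langle f\rangle$ be the average of $(-1)^{s_1+\dots+s_m}f(s)$ over all $s$.

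Fix $s_{-i}$, and consider the $N$ increments of $f_i$ that start at an even value of $s_i$. Their sum is at least $-N(\beta+\gamma)$. It is at most $2M+N(\beta+\gamma)$, because all $2N-1$ increments add up to at most $2M$. Hence
\[
|\langle f_i\rangle|\le\frac{\beta+\gamma}2+\frac MN .
\]
Half of the signs are positive, so $|\langle L\rangle|\le\ell/2\le\beta/2$. Also
\[
\bigl|\langle\mathbf 1\{|v|>C\}\rangle\bigr|=2^{-m}\Bigl|\sum_{j>C}(-1)^j\binom mj\Bigr|=2^{-m}\binom{m-1}C .
\]
Apply $\langle\cdot\rangle$ to \eqref{sum}, and let $N\to\infty$ and then $\gamma\to0$. We obtain
\[
\beta\ \ge\ \frac C{m+1}\cdot2^{-(m-1)}\binom{m-1}C\ \ge\ \frac1{4\sqrt{2m}} .
\]
Here we used $C/(m+1)\ge1/4$ and the standard bound $\binom{m-1}{C}\ge2^{m-1}/\sqrt{2m}$ for a central binomial coefficient. But $\ln(e/\ell)\le4\ln(2m)$ for $m\ge2$, so
\[
\beta\le\frac2{15\sqrt m}<\frac1{4\sqrt{2m}} .
\]
This contradiction shows that \eqref{small} fails, and the proof is complete.
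\end{proof}

\end{document}
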